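\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\Qm}{Q_{\max}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{One Exponential Inequality: A Short Proof of Finite-Sample Guarantees for Deep Q-Learning under $\tau$-Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
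Halgryn, Langer, Meylahn and Hahn bound the policy error of deep Q-learning when the replayed minibatches are exponentially $\tau$-mixing. We give a short proof of their theorem. Its probabilistic part consists of the inequality $e^{u-u^2}\le 1+u$, applied once to the noise and once to the covariates. It needs no ghost sample, no coupling and no concentration theorem for mixing sequences. The only result we quote is the deterministic approximation theorem for ReLU networks that the original proof also quotes. The argument allows transitions to be reused across iterations. It also gives a better bound: networks of fixed depth attain the rate known for independent data, up to a logarithmic factor.
\end{abstract}

\section{Introduction}

Deep Q-networks (DQN) learn an action-value function by repeatedly regressing Bellman targets on transitions taken from a replay buffer. \citet{fan} analyze this procedure for independent transitions. If the Bellman targets have smoothness $s^*$ and intrinsic dimension $d^*$, the error of the learned policy is of order $n^{-s^*/(2s^*+d^*)}$ up to logarithms, where $n$ is the minibatch size. \citet[Theorem~3.4]{hlmh} replace independence by exponential $\tau$-mixing and obtain the order $n^{-s^*/(2s^*+2d^*)}$.

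Their proof introduces a dependent ghost sample, shows that $\tau$-mixing survives pairing and Lipschitz maps, and estimates an effective sample size. It then adapts two concentration results of \citet{liu}. The resulting risk bound is quadratic in the metric entropy of the network class, and this square produces the slower exponent. We ask:

\begin{center}
\textbf{How much machinery does a guarantee under $\tau$-mixing require?}
\end{center}

The definition of the mixing coefficient and one scalar inequality turn out to suffice. Least squares needs only two one-sided estimates: the noise must not correlate too strongly with any candidate function, and the empirical norm must not fall far below the population norm. Both are instances of a maximal inequality that holds for all bounded adapted sequences. Mixing is used once, to compare a conditional mean with the stationary mean. Our contributions are the following.

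\begin{itemize}
\item We prove the theorem of \citet{hlmh} with the same width--depth trade-off, logarithmic factor, dependence on the number of actions and algorithmic error. We also prove the entropy and error-propagation bounds that they quote.
\item Our risk bound is linear in the entropy and uniform over target networks. It therefore permits data reuse and, at fixed depth, removes the loss in the exponent.
\item We make the noise condition precise. For the replay samplers of \citet{hlmh}, the Markov property supplies all that is needed. For arbitrary samplers, their condition $\xi\perp X$ suffices when imposed on the whole minibatch, and does not suffice when imposed on each observation separately.
\end{itemize}

\paragraph{Related Work.}
Fitted policy iteration along a $\beta$-mixing path was studied by \citet{antos}. Near-minimax rates for network regression are known under strong mixing \citep{kengne}, and \citet{bastian} treat Lipschitz-constrained networks under physical dependence. The argument closest to ours is that of \citet{haussmann}. For fitted Q-iteration with fresh batches, they control the noise and the empirical norm by martingale bounds over a finite cover. Their error is measured under the average one-step conditional law of the covariates. We condition on a more distant past, which lets $\tau$-mixing convert that law into the stationary one.

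The individual devices below are known; what we add is their combination in this setting. The scalar inequality is Lemma~1 of \citet{cms}. Splitting a dependent sum into martingales along residue classes appears in \citet{agarwal} and \citet{abeles}. Subtracting a quadratic term from the noise process is the offset method of \citet{liang}, which \citet{ziemann} pair with a lower bound on the empirical norm for dependent data. Covering the target function to allow data reuse goes back to \citet{ms}. Our error-propagation proof condenses those of \citet{munos} and \citet{fan}.

\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$. The norms of $L^1(\mu)$ and $L^2(\sigma)$ are $\norm{\cdot}_{1,\mu}$ and $\norm{\cdot}_\sigma$. For $u,v\in\mathbb R^n$, put $\langle u,v\rangle_n=n^{-1}\sum_i u_iv_i$ and $\norm{u}_n^2=\langle u,u\rangle_n$. In these expressions a function stands for its values at the sample points. Constants hidden in $\lesssim$ may depend on $\Qm$, the mixing constants, the parameters of the class $\mc G$ and the architecture constant $c$, all introduced below. They do not depend on $n,N,L,K$ or $|\mc A|$.

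\section{Theoretical framework}

\subsection{Markov decision processes and DQN updates}

Consider a Markov decision process with state space $\mc S$, action space $\mc A$, transition kernel $P$ and discount factor $\gamma\in(0,1)$. Rewards are bounded in absolute value by $R_{\max}$ and have mean $r(x)$ at $x\in\mc X:=\mc S\times\mc A$. The action-value function $Q^\pi$ of any policy $\pi$ is bounded by $\Qm:=R_{\max}/(1-\gamma)$. The optimal one, $Q^*$, is the fixed point of the Bellman operator
\[
\mc TQ:=r+\gamma\mathsf PQ,\qquad
(\mathsf PQ)(x):=\int\max_{a\in\mc A}Q(s',a)\,P(ds'\mid x).
\]

\begin{definition}[Network class]\label{def:net}
A fully connected network with $M$ hidden layers maps $z_0\in\mc S$ to $W_{M+1}z_M\in\mathbb R$, where $z_m=(W_mz_{m-1}+b_m)_+$ for $m\in[M]$. The class $\mc F(M,w,N)$ consists of the functions $f$ on $\mc X$ such that each $f(\cdot,a)$ is a network of this form, of width at most $w$ and with all parameters in $[-N,N]$, truncated to $[-\Qm,\Qm]$.
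\end{definition}

Fix such a class $\mc F$. A minibatch is a list of transitions $Z_i=(X_i,R_i,S_i')$, $i\in[n]$, with $X_i=(S_i,A_i)$. A target network $Q\in\mc F$ determines the responses and the noise
\[
Y_i^Q:=R_i+\gamma\max_{a}Q(S_i',a),\qquad \xi_i^Q:=Y_i^Q-(\mc TQ)(X_i).
\]
Thus $|Y_i^Q|\le\Qm$ and $|\xi_i^Q|\le2\Qm$. Starting from any $\widehat Q_0\in\mc F$, iteration $k$ takes a minibatch and computes a measurable minimizer
\begin{equation}\label{eq:update}
\widehat Q_k\in\arg\min_{f\in\mc F}\norm{Y^{\widehat Q_{k-1}}-f}_n^2 .
\end{equation}
The output after $K$ iterations is a policy $\pi_K$ that is greedy for $\widehat Q_K$. Minibatches of different iterations may overlap or coincide.

\subsection{Weak dependence}

Give $\mc X$ the metric $\max\{\norm{s-s'}_\infty,\mathbf 1_{a\ne a'}\}$, and suppose that every $X_i$ has law $\sigma$. For a lag $q\ge1$, the $\tau$-coefficient of \citet{dp} is
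\begin{equation}\label{eq:tau}
\tau(q):=\max_{i\in[n]}\E\,\omega_i,\qquad
\omega_i:=\sup_{\varphi\ 1\text{-Lipschitz}}\Big|\E[\varphi(X_i)\mid X_1,\dots,X_{i-q}]-\int\varphi\,d\sigma\Big| .
\end{equation}
Here we use a regular conditional law. For $i\le q$ the conditioning is empty and $\omega_i=0$.

\citet[Proposition~2.2]{hlmh} obtain mixing minibatches from samplers that select times $t_1<\dots<t_n$ independently of the trajectory. For every such sampler and every fixed $Q\in\mc F$,
\begin{equation}\label{eq:markov}
\E[\xi_i^Q\mid X_1,\dots,X_i,\ \xi_1^Q,\dots,\xi_{i-1}^Q]=0,\qquad i\in[n].
\end{equation}
Indeed, given the times, the conditioning variables are functions of the trajectory up to $(S_{t_i},A_{t_i})$. By the Markov property, the mean of $Y_i^Q$ given that history is $(\mc TQ)(X_i)$. Equation~\eqref{eq:markov} also holds if the noise variables are centered, independent of each other and independent of the covariates.

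\section{Theoretical results}

The Bellman targets are assumed to lie in the compositional class of \citet{nl}. The $s$-H\"older norm of a function is the sum of the supremum norms of its derivatives of order less than $\lfloor s\rfloor$ and the $(s-\lfloor s\rfloor)$-H\"older seminorms of its derivatives of order $\lfloor s\rfloor$.

\begin{definition}[Compositional class]\label{def:G}
Fix $H\ge1$, dimensions $\mathbf D=(D_0,\dots,D_\ell)$ with $D_0=d$ and $D_\ell=1$, and pairs $\mc P=\{(d_{ij},s_{ij})\}\subset\mathbb N\times[1,\infty)$. Let $\mc G_0$ consist of the functions $g_\ell\circ\dots\circ g_1$ on $[0,1]^d$, where $g_i:[-H,H]^{D_{i-1}}\to[-H,H]^{D_i}$ and each component $g_{ij}$ satisfies:
\begin{itemize}
\item[(C)] it depends only on a set $S_{ij}$ of coordinates;
\item[(S)] its $s_{ij}$-H\"older norm is at most $H$;
\item[(M)] the projection of $g_{i-1}\circ\dots\circ g_1([0,1]^d)$ onto these coordinates can be covered by $Hu^{-d_{ij}}$ balls of radius $u$, for every $u\in(0,1]$.
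\end{itemize}
Put $\mc G:=\{g:g(\cdot,a)\in\mc G_0\text{ for all }a\in\mc A\}$, and let $(d^*,s^*)$ maximize $d_{ij}/s_{ij}$ over $\mc P$.
\end{definition}

\begin{assumption}\label{ass}
The following hold, with (A2) and (A3) required of each minibatch.
\begin{enumerate}
\item[(A1)] \textbf{Compactness:} $\mc S=[0,1]^d$ and $\mc A$ is finite.
\item[(A2)] \textbf{Exponential mixing:} every $X_i$ has law $\sigma$, and $\tau(q)\le C_\tau e^{-c_\tau q}$ for all $q\ge1$, where $C_\tau,c_\tau>0$.
\item[(A3)] \textbf{Centered noise:} \eqref{eq:markov} holds for every fixed $Q\in\mc F$.
\item[(A4)] \textbf{Bellman completeness:} $\mc TQ\in\mc G$ for every $Q\in\mc F$.
\item[(A5)] \textbf{Concentrability:} $(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}\kappa(m)\le\phi_{\mu,\sigma}<\infty$. Here $\kappa(m)$ is the supremum of $\norm{d\nu/d\sigma}_\sigma$ over the state-action laws $\nu$ reached from $\mu$ in $m$ steps under a sequence of policies.
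\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:main}
Let $n,N\ge2$ and $L,K\ge1$ be integers, and let
\[
\mc F=\mc F\Big(c\big(L+L\sqrt{\log L/\log N}\big),\,cN,\,N\Big)
\]
for a sufficiently large constant $c$, with sizes rounded to integers. Under Assumption~\ref{ass},
\begin{equation}\label{eq:main}
\E\norm{Q^*-Q^{\pi_K}}_{1,\mu}\le C\frac{\phi_{\mu,\sigma}}{(1-\gamma)^2}|\mc A|^{1/2}\rho+\frac{4\gamma^{K+1}}{(1-\gamma)^2}R_{\max},
\end{equation}
where $C\lesssim1$ and
\[
\rho^2:=(NL)^{-4s^*/d^*}+\frac{N^2L^3\log^2n}{n}.
\]
In particular, with $\alpha^*:=s^*/(s^*+d^*)$,
\begin{equation}\label{eq:source}
NL\asymp\Big(\frac{n}{\log^3n}\Big)^{\frac{d^*}{4(d^*+s^*)}}
\quad\text{gives}\quad
\rho\lesssim n^{-\alpha^*/2}(\log^3n)^{\alpha^*/2}.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

Together, \eqref{eq:main} and \eqref{eq:source} are Theorem~3.4 of \citet{hlmh}. We have written into the statement the conventions under which they prove it. The update is exact least squares (their Appendix~B.2), the networks have bounded output (their Section~2.1 and Assumption~B.3), and the bound is in expectation (their Appendix~B.4). The constant $\phi_{\mu,\sigma}$ is that of \citet[Assumption~4.3]{fan}. The Minkowski dimension condition (M) is understood with a constant common to the whole class, as their uniform approximation bound (Proposition~B.9) presupposes. The class $\mc G$ enters our proof only through that approximation theorem.

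The architecture in \eqref{eq:source} is smaller than the one that minimizes $\rho$. A wider network recovers the exponent for independent data.

\begin{corollary}[Rate and sample complexity at fixed depth]\label{cor}
In the setting of Theorem~\ref{thm:main}, fix $L$ and take $N\asymp(n/\log^2n)^{d^*/(4s^*+2d^*)}$. Then \eqref{eq:main} holds with
\[
\rho\asymp\Big(\frac{\log^2n}{n}\Big)^{\frac{s^*}{2s^*+d^*}}.
\]
For fixed $\gamma$, $\phi_{\mu,\sigma}$ and $|\mc A|$, expected error $\varepsilon\le1/2$ is reached with $n$ of order $\varepsilon^{-2-d^*/s^*}\log^2(1/\varepsilon)$ and $K$ of order $\log(1/\varepsilon)$.
\end{corollary}

\begin{proof}
Both terms of $\rho^2$ are of order $(n^{-1}\log^2n)^{2s^*/(2s^*+d^*)}$. Now solve \eqref{eq:main} for $n$ and $K$.
\end{proof}

It remains to compare the noise conditions. \citet{hlmh} assume $\E[\xi\mid X]=0$ and $\xi\perp X$. For their samplers (A3) is automatic, so that assumption can be dropped. If one keeps it and assumes nothing about the sampler, parts (i) and (iii) below settle its two possible readings.

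\begin{proposition}[Other noise conditions]\label{prop:noise}
Theorem~\ref{thm:main} remains true if \textup{(A3)} is replaced by either of the following:
\begin{enumerate}
\item[(i)] for every fixed $Q\in\mc F$, the vector $(\xi_i^Q)_{i\in[n]}$ is independent of $(X_i)_{i\in[n]}$;
\item[(ii)] the full transitions $(Z_i)$ are stationary and exponentially $\tau$-mixing, and $\E[\xi_i^Q\mid X_i]=0$ for every fixed $Q\in\mc F$.
\end{enumerate}
It becomes false if \textup{(A3)} is replaced by the following alone:
\begin{enumerate}
\item[(iii)] for every fixed $Q\in\mc F$ and each $i$ separately, $\xi_i^Q$ is centered and independent of $X_i$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:noise}. The proof of Theorem~\ref{thm:main} does not use this proposition.
\end{proof}

\section{Conclusion \& limitations}

The guarantee for DQN under $\tau$-mixing follows from one elementary maximal inequality. In the squared regression error, dependence multiplies the entropy term by a lag of order $\log(n\Lambda)$, where $\Lambda$ is the Lipschitz constant of the networks. This lag is $O(L\log n)$, so at fixed depth dependence costs only a logarithm.

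We do not know whether the additional factor $L$ is necessary for very deep networks. Like the original analysis, ours concerns exact least-squares updates, a fixed marginal law and concentrability over all policies. It does not address the optimization error of gradient descent.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Error propagation}

The first lemma is Theorem~6.1 of \citet{fan}, with the maximum over iterations taken outside the expectation.

\begin{lemma}[From residuals to policy error]\label{lem:prop}
Let $Q_0,\dots,Q_K$ be bounded random functions with $\norm{Q_0}_\infty\le\Qm$, and let $\pi$ be greedy for $Q_K$. Under \textup{(A1)} and \textup{(A5)},
\[
\E\norm{Q^*-Q^\pi}_{1,\mu}\le\frac{2\gamma\phi_{\mu,\sigma}}{(1-\gamma)^2}\max_{k\in[K]}\E\norm{Q_k-\mc TQ_{k-1}}_\sigma+\frac{4\gamma^{K+1}}{(1-\gamma)^2}R_{\max}.
\]
\end{lemma}

\begin{proof}
Put $e_k=|Q_k-\mc TQ_{k-1}|$, $\Delta_k=|Q^*-Q_k|$ and $D=Q^*-Q^\pi\ge0$. The operator $\mathsf P$ is monotone and sublinear. At a state $s$, an action that is greedy for $Q_K$ has $Q^*$-value within $2\max_a\Delta_K(s,a)$ of the best one. The Bellman equations therefore give
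\[
\Delta_k\le e_k+\gamma\mathsf P\Delta_{k-1},\qquad D\le2\gamma\mathsf P\Delta_K+\gamma\mathsf PD.
\]
Iterating both inequalities and using $\Delta_0\le2\Qm$,
\[
D\le2\sum_{j\ge1}(\gamma\mathsf P)^j\Delta_K
\le2\sum_{j\ge1}\sum_{k=1}^K(\gamma\mathsf P)^{j+K-k}e_k+\frac{4\gamma^{K+1}}{1-\gamma}\Qm .
\]
Each maximum in $\mathsf P^me_k$ is attained by a policy, so $\int\mathsf P^me_k\,d\mu\le\kappa(m)\norm{e_k}_\sigma$ by Cauchy--Schwarz. At most $m$ pairs $(j,k)$ satisfy $j+K-k=m$. Integrate against $\mu$, take expectations and apply (A5).
\end{proof}

\subsection{Least squares under \texorpdfstring{$\tau$}{tau}-mixing}

\begin{lemma}[Maximal inequality]\label{lem:max}
Let $J$ be a finite set. For each $j\in J$, let $U_1^j,\dots,U_n^j$ take values in $[-\frac12,\frac12]$ and be adapted to a filtration $(\mc H_i^j)_{i\in\mathbb Z}$. Then for every integer $q\ge1$,
\[
\E\max_{j\in J}\sum_{i=1}^n\Big(U_i^j-(U_i^j)^2-\E[U_i^j\mid\mc H_{i-q}^j]\Big)\le q\log|J|.
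\]
\end{lemma}

\begin{proof}
For $|u|\le\frac12$ we have $e^{u-u^2}\le1+u$, because $\log(1+u)-u+u^2$ vanishes at $0$ and has derivative $u(1+2u)/(1+u)$. Call the summand $V_i^j$, and put $v=\E[U_i^j\mid\mc H_{i-q}^j]$. Then
\[
\E[e^{V_i^j}\mid\mc H_{i-q}^j]\le(1+v)e^{-v}\le1.
\]
Let $I\subset[n]$ be a residue class modulo $q$. Successive conditioning gives $\E\exp\sum_{i\in I}V_i^j\le1$. By Jensen's inequality,
\[
\E\max_j\sum_{i\in I}V_i^j\le\log\sum_j\E\exp\sum_{i\in I}V_i^j\le\log|J|.
\]
Add these bounds over the $q$ classes.
\end{proof}

\begin{proposition}[One Bellman update]\label{prop:step}
Assume \textup{(A2)} and \textup{(A3)}. Suppose that every $f\in\mc F$ is $\Lambda$-Lipschitz, and that every $\mc TQ$ with $Q\in\mc F$ is uniformly within $\epsilon$ of a member of $\mc F$. Let $\mc C\subset\mc F$ be a finite $\delta$-net in the supremum norm, with $\delta\le\Qm$. Then for all $k$ and all integers $q\ge1$,
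\[
\E\norm{\widehat Q_k-\mc T\widehat Q_{k-1}}_\sigma^2\lesssim\epsilon^2+\delta+\frac{q\log|\mc C|}{n}+\Lambda\tau(q).
\]
\end{proposition}

\begin{proof}
Rescale so that $\Qm=1$. With $Q$ ranging over $\mc C$ and $h$ over differences of two members of $\mc C$, define
\[
\mathfrak C:=\max_{Q,h}\big(8\langle\xi^Q,h\rangle_n-\norm h_n^2\big),\qquad
\mathfrak D:=\max_h\big(\norm h_\sigma^2-2\norm h_n^2\big).
\]
Note that $|\xi_i^Q|\le2$ and $|h|\le2$.

\emph{The noise.} Take $U_i=\xi_i^Qh(X_i)/32$, so that
\[
U_i-U_i^2\ge\big(8\xi_i^Qh(X_i)-h(X_i)^2\big)/256.
\]
Let $\mc H_i$ be generated by the $X_m$ with $m\le i+1$ and the $\xi_m^Q$ with $m\le i$. By (A3), $\E[U_i\mid\mc H_{i-1}]=0$. Lemma~\ref{lem:max}, with lag $1$ and $|J|\le|\mc C|^3$, gives
\begin{equation}\label{eq:C}
\E\,\mathfrak C\le\frac{768\log|\mc C|}{n}.
\end{equation}

\emph{The covariates.} Take $U_i=-h(X_i)^2/8\in[-\frac12,0]$, so that $U_i-U_i^2\ge2U_i$. Let $\mc H_i$ be generated by $X_1,\dots,X_i$. Since $h^2/8$ is $\Lambda$-Lipschitz, \eqref{eq:tau} yields
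\[
U_i-U_i^2-\E[U_i\mid\mc H_{i-q}]\ge\big(\norm h_\sigma^2-2h(X_i)^2\big)/8-\Lambda\omega_i .
\]
The variable $\omega_i$ does not depend on $h$. Lemma~\ref{lem:max}, with lag $q$ and $|J|\le|\mc C|^2$, therefore gives
\begin{equation}\label{eq:D}
\E\,\mathfrak D\le\frac{16q\log|\mc C|}{n}+8\Lambda\tau(q).
\end{equation}

\emph{The least-squares inequality.} This step is deterministic. Choose $f,Q\in\mc C$ within $\delta$ of $\widehat Q_k$ and $\widehat Q_{k-1}$, respectively. Choose $g\in\mc C$ within $\eta:=\epsilon+\delta$ of $\mc TQ$, and put $h=f-g$. All residuals lie in $[-2,2]$, where squaring is $4$-Lipschitz. Hence \eqref{eq:update} implies $\norm{Y^Q-f}_n^2\le\norm{Y^Q-g}_n^2+12\delta$. Expanding the square,
\[
\norm h_n^2\le2\langle Y^Q-g,h\rangle_n+12\delta
\le2\langle\xi^Q,h\rangle_n+\tfrac12\norm h_n^2+2\eta^2+12\delta .
\]
Multiplying by $4$ and rearranging gives $\norm h_n^2\le\mathfrak C+8\eta^2+48\delta$. Thus
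\[
\norm h_\sigma^2\le\mathfrak D+2\mathfrak C+16\eta^2+96\delta .
\]
Finally, $\norm{\widehat Q_k-\mc T\widehat Q_{k-1}}_\sigma\le\norm h_\sigma+\eta+2\delta$, since $\mc T$ is a contraction in the supremum norm. Square, take expectations, and insert \eqref{eq:C} and \eqref{eq:D}.
\end{proof}

\subsection{Approximation and covering of ReLU networks}\label{app:net}

The following deterministic theorem is our one external input.

\begin{theorem}[{\citealp[Theorems~3.1 and~4.4]{nl}}]\label{thm:nl}
There are constants $c_0\in\mathbb N$ and $C_0$, depending only on the parameters of $\mc G_0$, with the following property. For all integers $N\ge2$, $L\ge1$ and every $g\in\mc G_0$, some ReLU network is uniformly within $C_0(NL)^{-2s^*/d^*}$ of $g$ on $[0,1]^d$. It has depth at most $c_0(L+L\sqrt{\log L/\log N})$ and width at most $c_0N$, and its parameters, including an output bias, are bounded by $N^{c_0}$.
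\end{theorem}

Their Theorem~3.1 treats one component for any pair $(N,L)$. Their Theorem~4.4 composes these networks, and its proof constrains only the product $NL$.

To bring the parameters into $[-N,N]$, divide each affine map by $N^{c_0}$ and follow it by $c_0$ layers that multiply by $N$. For the output, carry the positive and negative parts separately; this also moves the output bias into a hidden layer. Identity layers fill any remaining depth. Truncation does not increase the error, since $|\mc TQ|\le\Qm$. For large $c$, (A4) thus allows
\begin{equation}\label{eq:eps}
\epsilon=C_0(NL)^{-2s^*/d^*}
\end{equation}
in Proposition~\ref{prop:step}.

\begin{remark}
\citet{hlmh} use the approximation theorem for sufficiently large $N$ and $L$. In that range $c$ need not depend on the smoothness: apply Theorem~\ref{thm:nl} to small fixed fractions of $N$ and $L$, which changes only $C_0$.
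\end{remark}

\begin{lemma}[Lipschitz constant and entropy]\label{lem:net}
Let $w\ge d$, $\beta:=(w+1)N$ and $\Lambda:=\max\{(2\beta)^{M+1},2\Qm\}$. Every member of $\mc F(M,w,N)$ is $\Lambda$-Lipschitz, and the class contains a $\delta$-net $\mc C$ with
\[
\log|\mc C|\le|\mc A|(M+1)w(w+1)\log\lceil2N\Lambda/\delta\rceil .
\]
\end{lemma}

\begin{proof}
By induction, $\norm{z_m}_\infty\le\beta^m$. Change each input coordinate and each parameter by at most $u$, staying within their ranges. The resulting change $u_m$ in layer $m$ satisfies
\[
u_m\le wNu_{m-1}+(w\beta^{m-1}+1)u\le\beta u_{m-1}+\beta^mu,
\]
so $u_m\le(2\beta)^mu$. The truncated output is therefore $\Lambda$-Lipschitz in the state and in the parameters. Changing the action changes it by at most $2\Qm$. There are at most $|\mc A|(M+1)w(w+1)$ parameters, and a grid of mesh $\delta/\Lambda$ in each gives the net.
\end{proof}

\subsection{Proof of the main result}

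\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:prop} and Jensen's inequality, \eqref{eq:main} follows once we show that
\begin{equation}\label{eq:goal}
\E\norm{\widehat Q_k-\mc T\widehat Q_{k-1}}_\sigma^2\lesssim|\mc A|\rho^2\qquad\text{for every }k.
\end{equation}
The left side is at most $4\Qm^2$, so we may assume $NL\le n$. The depth $M$ then satisfies $M\lesssim L^2$ and $M^2\log N\lesssim L^2\log(NL)\le L^2\log n$. For $\Lambda$ as in Lemma~\ref{lem:net}, put $\lambda:=\log(n\Lambda)\lesssim M\log N+\log n$. It follows that
\[
\lambda\lesssim L\log n,\qquad M\lambda\lesssim L^2\log n .
\]
Choose $\delta=\Qm/n$ and $q=\lceil\lambda/c_\tau\rceil$. By (A2) and Lemma~\ref{lem:net},
\[
\Lambda\tau(q)\le C_\tau/n,\qquad
q\log|\mc C|\lesssim|\mc A|N^2M\lambda^2\lesssim|\mc A|N^2L^3\log^2n .
\]
Proposition~\ref{prop:step} and \eqref{eq:eps} now give \eqref{eq:goal}. For the architecture in \eqref{eq:source},
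\[
\frac{N^2L^3\log^2n}{n}\lesssim\frac{(NL)^4\log^3n}{n}\asymp(NL)^{-4s^*/d^*}\asymp\Big(\frac{\log^3n}{n}\Big)^{\alpha^*}.\qedhere
\]
\end{proof}

\section{Dependence of the noise}\label{app:noise}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Condition (A3) was used only for \eqref{eq:C}. In (i) and (ii) we keep the notation and scaling of the proof of Proposition~\ref{prop:step}.

(i) The average noise need not be small here, but it shifts all action values equally. For $Q\in\mc C$, put
\[
\bar\xi=\frac1n\sum_i\xi_i^Q,\qquad F=\mc TQ+\bar\xi,\qquad\zeta_i=\xi_i^Q-\bar\xi=Y_i^Q-F(X_i).
\]
By independence, $(X_j,\xi_i^Q)$ has the same product law as $(X_i,\xi_i^Q)$. Since $|Y_i^Q|\le1$, almost surely $|\mc TQ+\xi_i^Q|\le1$ at all sample points and $\sigma$-almost everywhere. Averaging over $i$ gives the same bound for $|F|$, and hence $|\zeta_i|\le2$. Adding $\bar\xi$ to a network from Theorem~\ref{thm:nl} changes only its output bias, by a bounded amount. So, for large $c$, some $g\in\mc C$ is within $\eta$ of $F$ wherever $|F|\le1$. The least-squares step thus applies with $F$ and $\zeta$ in place of $\mc TQ$ and $\xi^Q$.

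For the noise step, take $U_i=\zeta_ih(X_i)/32$, and let $\mc H_i$ be generated by the whole vector $\xi^Q$ and $X_1,\dots,X_i$. Independence and $\sum_i\zeta_i=0$ give
\[
\sum_i\E[U_i\mid\mc H_{i-q}]
=\frac1{32}\sum_i\zeta_i\Big(\E[h(X_i)\mid X_1,\dots,X_{i-q}]-\int h\,d\sigma\Big)
\le\frac\Lambda8\sum_i\omega_i .
\]
Lemma~\ref{lem:max} with lag $q$ yields $\E\,\mathfrak C\le768q\log|\mc C|/n+32\Lambda\tau(q)$. Hence \eqref{eq:goal} holds for $\widehat Q_k-\mc T\widehat Q_{k-1}-t_k$, where $t_k$ is a random constant.

Put $v_0=0$ and $v_k=t_k+\gamma v_{k-1}$. The functions $Q_k=\widehat Q_k-v_k$ satisfy $Q_k-\mc TQ_{k-1}=\widehat Q_k-\mc T\widehat Q_{k-1}-t_k$, and $\pi_K$ is greedy for $Q_K$. Apply Lemma~\ref{lem:prop} to them.

(ii) The members of $\mc G$ are uniformly Lipschitz because all $s_{ij}\ge1$. So $U_i=\xi_i^Qh(X_i)/32$ is a centered function of $Z_i$ with Lipschitz constant $\lesssim\Lambda$. Define $\omega_i^Z$ and $\tau_Z$ as in \eqref{eq:tau} for the sequence $(Z_i)$. Then $\E[U_i\mid Z_1,\dots,Z_{i-q}]\lesssim\Lambda\omega_i^Z$, and Lemma~\ref{lem:max} with lag $q$ gives $\E\,\mathfrak C\lesssim q\log|\mc C|/n+\Lambda\tau_Z(q)$. The rest of the proof is unchanged, with mixing constants valid for both sequences.

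(iii) Let $\mc S=[0,1]$, $\mc A=\{0,1\}$ and $\gamma=\frac12$. Every transition leads to state $0$, and the reward of action $a$ is $a$ plus a uniform random sign. Thus $\Qm=4$. Let $\mu=\sigma$ be uniform on $\{0\}\times\mc A$. The buffer holds one transition from state $0$ for each action, with independent signs $\theta_0,\theta_1$. Minibatches are drawn from it uniformly with replacement.

The $X_i$ are independent with law $\sigma$, and $\xi_i^Q=\theta_{A_i}$ is centered and independent of $X_i$. Each $\mc TQ$ is bounded by $4$ and constant in the state, and $\kappa(m)\le2$. So (A1), (A2), (A4), (A5) and (iii) all hold.

With probability $(1-2^{1-n})/4$, we have $\theta_0=1$, $\theta_1=-1$, and both actions occur in the last minibatch. The stored rewards of actions $0$ and $1$ are then $1$ and $0$, and the two continuation values agree. The networks represent every constant in $[-4,4]$, so $\widehat Q_K$ fits both responses exactly and $\pi_K$ selects action $0$ at state $0$. On this event $Q^*-Q^{\pi_K}\equiv\gamma/(1-\gamma)=1$. The expected error is therefore at least $1/8$ for all $n\ge2$ and $K\ge1$, whereas the right side of \eqref{eq:main} tends to zero under \eqref{eq:source} as $n,K\to\infty$.
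\end{proof}

\end{document}
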